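# PREDICTING PROBABILISTIC AND DISTRIBUTIONAL VALUES OF UNSEEN DATA VIA LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic values are costly to compute, which makes it attractive to train a model on one database and let it valuate later data. Li and Yu (2024a) trained such models by least squares and observed accurate predictions on unseen points. Standard learning theory does not explain this, because the training labels and the target all depend on the entire database. We ask how well unseen values can be predicted when the utility may be evaluated only on subsets of the database. Assuming only that the utility is bounded, we determine the minimax excess risk up to universal constants, for every probabilistic or empirical distributional value, database size $n$, model dimension $d$ and budget $T$. A least squares estimator attains it, and $n$ nonadaptive evaluations are always as good as all $2^n$. Relative to the largest variance of the values, the error of a linear model is of order $d/T+d/n$ for the Banzhaf value and $d/T+(d/n)\log(n/d)$ for the Shapley value. No learner can remove the logarithm. We also obtain matching bounds for finite classes of nonlinear models.

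## 1 INTRODUCTION

Probabilistic values score a data point by averaging its marginal contributions to a utility, such as the accuracy of a trained model. They include the Shapley, Beta Shapley and Banzhaf values (Ghorbani and Zou 2019; Kwon and Zou 2022; Wang and Jia 2023). Every utility evaluation trains a model, so one would like to valuate a new point without making any.

Let the database $B=\{z_1,\dots,z_n\}$, $n\ge8$, be drawn i.i.d. from a distribution $\mathcal D$. We take $\mathcal D$ to have no atoms, which can be arranged by tagging each point with a random number. A utility is any measurable function $U$ from finite sets to $[-1,1]$, fixed before $B$ is drawn. For a probability vector $\boldsymbol\omega\in\mathbb R^{n+1}$, the value of $z$ is

$$\psi_B(z)=\sum_{s=1}^{n+1}\omega_s\,\mathbb E_{S\subseteq B,\,|S|=s-1}\,[U(S\cup z)-U(S)],\tag{1}$$

where $S$ is uniform. For $z\notin B$, this is an arbitrary probabilistic value of $z$ in the game on $B\cup z$. It also covers the empirical distributional values of Li and Yu (2024a, Eq. (7)).

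Their framework TrELS fits a model by a least squares regression over subsets of $B$. Their Theorem 1 identifies the optimum at the points of $B$, and their experiments indicate that the model also predicts $\psi_B(z)$ for fresh $z\sim\mathcal D$. Yet no set $S\cup z$ in Eq. (1) is ever evaluated for such a $z$. This raises our question: *how much do the utilities of the subsets of a database reveal about the values of data outside it?*

We contribute the following.

1. We give an estimator, PULS (**P**redicting **U**nseen values via **L**east **S**quares), and bound its error on unseen data for every bounded utility. Neither stability nor a well-specified model is assumed. See Algorithm 1 and Theorem 1.
2. We prove matching lower bounds against adaptive learners, for all $\boldsymbol\omega,n,d,T$. See Theorem 2 and Corollary 1.
3. We show that ordinary in-sample Shapley values are nearly optimal labels. For weights that jump, the targets of TrELS can be far from optimal. See Propositions 1 and 2.

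## 2 BACKGROUND

The closest guarantees for unseen data rest on additional assumptions. Ghorbani et al. (2020) require the utility to be Lipschitz in each data point. The value is then Lipschitz and can be interpolated from a cover of the data. Covert et al. (2024, Theorem 1) analyze a linear model trained on noisy labels whose mean is a fixed linear function of a freshly drawn input. This excludes labels computed from the same database that supplies the inputs. Population limits of semi-values have been proved for differentiable vector measure games ("Shapley Density" 2026).

In general, no population limit approximates $\psi_B$. Let $x(z)$ be a uniform sign, and put $X(S)=\sum_{z\in S}x(z)$ and $U(S)=\cos(X(S)/\sqrt n)$. The Banzhaf value of an unseen $z$ is a constant minus

$$x(z)\,\sin\tfrac1{\sqrt n}\,\cos^n\tfrac1{2\sqrt n}\,\sin\tfrac{X(B)}{2\sqrt n}.$$

Which type ranks higher is therefore a coin flip over databases. A learner has to track this random target.

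For the points inside $B$, Li and Yu (2024b) and Li et al. (2026) optimized the distribution of subset sizes. The latter obtain an $(\epsilon,\delta)$-approximation of the common semi-values from $O(\frac n{\epsilon^2}\log\frac1\delta)$ evaluations. Our sampling step adapts theirs. These results do not address unseen points.

Our upper bound borrows two further ideas. Averaging over subsamples stabilizes any bounded statistic (Soloff et al. 2024), and Lemma 1 is a covariance bound of this kind. Cross-validation can be reduced to a hold-out by Jensen's inequality, or to a martingale by progressive validation (Blum et al. 1999; see Cornec 2010 for subsampled predictors). Lemma 3 combines the two reductions, with a different hold-out size for each range of $s$.

## 3 MAIN RESULTS

A *learner* knows $\mathcal D$, $\boldsymbol\omega$, $B$ and a class $\mathcal F$ of models. It evaluates $U$ on at most $T\ge1$ subsets of $B$, possibly adaptively and at random, and returns $\hat g\in\mathcal F$. Additive constants do not affect rankings, so we measure

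$$\mathcal E(\hat g)=\operatorname{Var}_{\mathcal D}(\hat g-\psi_B)-\min_{g\in\mathcal F}\operatorname{Var}_{\mathcal D}(g-\psi_B).$$

We consider two kinds of classes, for an integer $d\ge1$.

- A *$(d,K)$-linear class*, $K\ge1$, is the span of at most $d$ centered orthonormal functions $f_c\in L^2(\mathcal D)$ with $\sum_cf_c^2\le Kd$ everywhere.
- A *$(d,b)$-finite class* has at most $2^d$ functions, each bounded by $b$ in absolute value. An example is a clipped network whose weights occupy $d$ bits.

The letters $C$ and $c_0$ denote positive universal constants.

### 3.1 WHEN LEAST SQUARES SUFFICES

A subset of size $s$ omits about $k_s=n+2-s$ points of $B$. Only those points can stand in for unseen data, so we group the sizes by $k_s$. With $J=\lfloor\log_2(n/2)\rfloor$, partition $[n+1]$ into the blocks

$$I_j=\{s:2^j\le k_s<2^{j+1}\}\quad(0\le j<J),\qquad I_J=\{s:k_s\ge2^J\}.$$

Let $\sigma_s=2^{-j/2}$ on $I_j$ for $j<J$, and $\sigma_s=s^{-1/2}$ on $I_J$. Define

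$$\Lambda_j=\sum_{s\in I_j}\omega_s\sigma_s,\qquad\Lambda^2=\sum_j\Lambda_j^2,$$

$$\Gamma^2(d,T)=\min\Big\{\sum_j\Lambda_j^2\min\Big(1,\frac d{T_j}\Big):\ T_j\in\{0,\dots,2^j\},\ \sum_jT_j\le T\Big\},\tag{2}$$

where $d/0=\infty$. In this formula, block $j$ acts as a separate regression problem with signal size $\Lambda_j$, for which the database holds only $2^j$ samples.

**Algorithm 1: PULS**

*Input:* $B$, $U$, $\boldsymbol\omega$, $\mathcal F$, $d$, $T$.

1. Choose $(T_j)$ attaining Eq. (2). Set $\mathcal J=\{j:T_j\ge4d,\ \Lambda_j>0\}$ and $\mathbf y=\mathbf 0_n$.
2. For each $j\in\mathcal J$, repeat the following $T_j$ times. Draw $s\in I_j$ with probability $\omega_s\sigma_s/\Lambda_j$, and a uniform $S\subseteq B$ of size $s$. For every $i$, update
$$y_i\leftarrow y_i+\frac{\Lambda_j}{T_j}\cdot\frac{n^2}{\sigma_s\,s(n-s)}\,U(S)\Big(\mathbb 1_{z_i\in S}-\frac sn\Big).$$
3. Return a minimizer $\hat g\in\mathcal F$ of $\operatorname{Var}_{\mathcal D}(g)-\frac2n\sum_ig(z_i)y_i$.

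**Theorem 1.** *For every $\mathcal D$, $\boldsymbol\omega$ and utility $U$, PULS satisfies*

$$\mathbb E\,\mathcal E(\hat g)\le CK\,\Gamma^2(d,T)\quad\text{on every }(d,K)\text{-linear class},$$

$$\mathbb E\,\mathcal E(\hat g)\le Cb\,\Gamma(d,T)\quad\text{on every }(d,b)\text{-finite class}.$$

**Remark 1.** Up to scale and shift, $\mathbb E[\mathbf y\mid B]$ solves the regression in Li and Yu (2024a, Eq. (5)), with weights $\omega_s/\binom{n-2}{s-1}$ on the retained sizes. It is thus a least square value in the sense of Ruiz et al. (1998), up to the same normalization.

**Remark 2.** Since $\sum_iy_i=0$, using the variance on $B$ in Step 3 gives ordinary least squares with an intercept, which needs no knowledge of $\mathcal D$. For a finite class this adds at most $Cb^2\sqrt{d/n}$ to the risk, by Hoeffding's inequality and a union bound. For $d\le n$ we have $\Gamma^2\ge\Lambda^2d/n$, so the rate is unchanged when $b=O(\Lambda)$.

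### 3.2 WHEN MORE EVALUATIONS DO NOT HELP

**Theorem 2.** *For every $d$ there are a distribution $\mathcal D$, a $(d,1)$-linear class and, for each $b>0$, a $(d,b)$-finite class with the following property. For all $n,\boldsymbol\omega,T$ and every learner, some utility forces*

$$\mathbb E\,\mathcal E(\hat g)\ge c_0\,\Gamma^2(d,T)\qquad\text{and}\qquad\mathbb E\,\mathcal E(\hat g)\ge c_0\,b\,\Gamma(d,T),$$

*respectively.*

Since $\sum_{j\le J}2^j<n$, the budget constraint in Eq. (2) is inactive once $T\ge n$. The two theorems therefore give the following.

**Corollary 1.** *For every $T\ge n$,*

$$\Gamma^2(d,T)=\Gamma_\infty^2:=\sum_j\Lambda_j^2\min(1,d\,2^{-j}).$$

*In the worst case, a learner that knows all $2^n$ utilities improves on PULS with $n$ evaluations by at most a constant factor.*

**Remark 3.** The largest possible $\mathbb E\operatorname{Var}_{\mathcal D}(\psi_B)$ is of order $\Lambda^2$. Lemma 2 gives the upper bound. For the lower bound, apply Theorem 2 with $T=1$ to the learner that returns zero. Hence $\Gamma^2/\Lambda^2$ is the natural relative error.

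### 3.3 WHEN IN-SAMPLE VALUES ARE THE LABELS

A common practice is to regress on the values of the points of $B$ themselves. For the Shapley value, this is optimal whenever $d\le n^{0.99}$.

**Proposition 1.** *Let $\omega_s=1/(n+1)$. Let $\phi_1,\dots,\phi_n$ be the Shapley values of the game on $B$, with mean $\bar\phi$. On a $(d,K)$-linear class, the model with coefficients $\frac1n\sum_if_c(z_i)(\phi_i-\bar\phi)$ has expected excess risk at most $CKd\log(n)/n^2$.*

For general weights, the choice of labels matters. The targets of TrELS are the numbers $\psi_B(z_i)$ (Li and Yu 2024a, Theorem 1).

**Proposition 2.** *Let $\omega_m=1$ with $2\le m\le n/2$, and let $x(z)$ be a uniform sign. For some utility, a model $\theta_0+\theta_1x$ fits all the numbers $\psi_B(z_i)$ exactly, yet has expected excess risk at least $c_0m/n^2$. On the span of $x$, PULS with $T=n$ has expected excess risk at most $C/(mn)$.*

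The two bounds separate when $m\gg\sqrt n$. When $m$ is proportional to $n$, the first is of order $\Lambda^2$.

## 4 EVALUATION

We evaluate Eq. (2) analytically and report no experiments. The mixing density of $\mathrm{Beta}(\alpha,\beta)$ is proportional to $t^{\beta-1}(1-t)^{\alpha-1}$.

**Corollary 2.** *Let $d\le\min(T,n/2)$ and $\beta>1/2$. The following orders hold, with constants depending only on $\alpha$ and $\beta$.*

| Value | $\Lambda^2$ | $\Gamma^2(d,T)/\Lambda^2$ |
|---|---|---|
| Any $\boldsymbol\omega$ supported on $s\le n/2$ | $(\sum_s\omega_s/\sqrt s)^2$ | $d/T+d/n$ |
| Banzhaf; Beta with $\alpha>1$ | $1/n$ | $d/T+d/n$ |
| Shapley; Beta with $\alpha=1$ | $1/n$ | $d/T+(d/n)\log(n/d)$ |
| Beta with $1/2<\alpha<1$ | $1/n$ | $d/T+(d/n)^{2\alpha-1}$ |
| Beta with $\alpha<1/2$ | $n^{-2\alpha}$ | $1$ |
| Leave-one-out | $1$ | $1$ |

The first row contains the distributional value used in the TrELS experiments. In the first two rows, the dependence among the labels costs nothing compared with the rate $d/n$ of $n$ independent examples. The Shapley value pays $d/n$ once for each dyadic scale between $d$ and $n$. In the last two rows, no budget improves the order of the worst-case error.

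## 5 CONCLUSION

Values of unseen data can be learned from one database without any regularity of the utility, and Eq. (2) gives the optimal rate. The results concern worst-case bounded utilities, models chosen from the given class, and prediction up to an additive constant. The linear bound assumes that the features have been whitened, which needs unlabeled data but no utility evaluations. Stable utilities may allow smaller errors.

## A PROOFS FOR THE PROPOSED ALGORITHM

Norms and inner products of functions are those of $L^2(\mathcal D)$. For a set $A$ with $|A|\ge s-1$, let $\rho_A^s$ be the function $z\mapsto\mathbb E_{S\subseteq A,|S|=s-1}U(S\cup z)$ minus its mean under $\mathcal D$. Put $\rho_{j,A}=\sum_{s\in I_j}\omega_s\rho_A^s$. Then $\psi_B$ is a constant plus $\sum_j\rho_{j,B}$.

We use two elementary bounds:

$$\frac{n+1}{s\,k_s}\le4\sigma_s^2,\qquad\sum_{j,j'}a_ja_{j'}2^{-|j-j'|/2}\le6\sum_ja_j^2.\tag{3}$$

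The first holds because $s>(n+1)/2$ outside $I_J$, and $2^{J+2}\ge n+1$. The second follows from $2a_ja_{j'}\le a_j^2+a_{j'}^2$.

**Lemma 1.** *If $A$ consists of $\ell\ge1$ i.i.d. points and $s\le s'\le\ell+1$, then*

$$|\mathbb E\langle\rho_A^s,\rho_A^{s'}\rangle|\le\frac{4(\ell+1)}{\sqrt{ss'}\,(\ell+2-s)}.$$

*Proof.* On sets of size $s$, take the Hoeffding (1948) decomposition $U(S)=\sum_{R\subseteq S}u_{s,|R|}(R)$, in which each kernel has mean zero in each argument. The numbers $w_{s,r}=\binom sr^{1/2}\|u_{s,r}\|$ satisfy $\sum_rw_{s,r}^2\le1$. Centering keeps exactly the terms containing $z$, so

$$\rho_A^s(z)=\sum_{r=1}^s\pi_{s,r}\sum_{R\subseteq A,\,|R|=r-1}u_{s,r}(R\cup z),\qquad\pi_{s,r}=\frac{\binom{s-1}{r-1}}{\binom\ell{r-1}}\le p^{r-1},$$

where $p=(s-1)/\ell$. Terms with different $R$ are orthogonal in $(A,z)$, including across the two sizes. The part of order $r$ has squared norm $\pi_{s,r}\frac rsw_{s,r}^2$. By Cauchy–Schwarz and $\pi_{s',r}\le1$,

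$$|\mathbb E\langle\rho_A^s,\rho_A^{s'}\rangle|\le\frac1{\sqrt{ss'}}\max_{r\le s}r\,p^{(r-1)/2}.$$

If $s=\ell+1$, the maximum is $\ell+1$. Otherwise it is at most

$$\frac1{1-\sqrt p}\le\frac{2\ell}{\ell+1-s}\le\frac{4\ell}{\ell+2-s}.\qquad\square$$

**Lemma 2.** *For every set $\mathcal I$ of block indices, $\mathbb E\|\sum_{j\in\mathcal I}\rho_{j,B}\|^2\le136\sum_{j\in\mathcal I}\Lambda_j^2$.*

*Proof.* Let $s\le s'$, with $s\in I_j$ and $s'\in I_{j'}$. Lemma 1 and Eq. (3) give

$$|\mathbb E\langle\rho_B^s,\rho_B^{s'}\rangle|\le16\sigma_s\sigma_{s'}\sqrt{k_{s'}/k_s}\le16\sqrt2\,\sigma_s\sigma_{s'}2^{-|j-j'|/2}.$$

Sum with weights $\omega_s\omega_{s'}$ and apply Eq. (3) again. $\square$

Say that a random linear functional $e$ has *size* $v$ if both of the following hold:

- $\mathbb E\sum_ce(f_c)^2\le Kdv$ for every $(d,K)$-linear class;
- $\mathbb E\max_{g\in\mathcal F}|e(g)|\le b\sqrt{dv}$ for every $(d,b)$-finite class.

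For a uniform $S\subseteq B$ of size $s\in[n-1]$, let

$$R_i^s=\mathbb E_S[U(S)\mid z_i\in S]-\mathbb E_S[U(S)\mid z_i\notin S].$$

For $\mathcal J\subseteq\{2,\dots,J\}$, define the exact labels $\bar y_i=\sum_{j\in\mathcal J}\sum_{s\in I_j}\omega_sR_i^s$. The set $\mathcal J$ in PULS has this form, because $2^j\ge T_j\ge4$ on it.

**Lemma 3.** *The functional*

$$e(g)=\frac1n\sum_ig(z_i)\bar y_i-\sum_{j\in\mathcal J}\langle g,\rho_{j,B}\rangle$$

*has size $C\sum_{j\in\mathcal J}\Lambda_j^22^{-j}$.*

*Proof.* **A martingale representation.** Order $B$ uniformly at random. The resulting sequence is still i.i.d. Let $A_t$ be its first $n-2t$ points, and let $z_t',z_t''$ be the next two. Write $\delta_tg=g(z_t')-g(z_t'')$.

Suppose $s\in I_j$ and $1\le t\le n_j:=2^{j-2}$. Then $|A_t|+2-s=k_s-2t\ge k_s/2$, so $\rho_{A_t}^s$ is defined. For $i\ne i'$, let

$$D_{ii'}=\mathbb E_{S\subseteq B\setminus\{z_i,z_{i'}\},\,|S|=s-1}\,[U(S\cup z_i)-U(S\cup z_{i'})].$$

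This array is antisymmetric, and its average over $i'\ne i$ is $R_i^s$. Given $B$ and $(z_t',z_t'')=(z_i,z_{i'})$, the mean of $\delta_t\rho_{A_t}^s$ is $D_{ii'}$. Consequently,

$$\mathbb E\big[\tfrac12\,\delta_tg\;\delta_t\rho_{A_t}^s\,\big|\,B\big]=\frac1n\sum_ig(z_i)R_i^s,\qquad\mathbb E[\rho_{A_t}^s\mid B]=\rho_B^s.$$

Average these identities over $t\le n_j$ and sum with weights $\omega_s$. This gives $e(g)=\mathbb E[M(g)\mid B]$, where

$$M(g)=\sum_tY_t(g),\qquad Y_t(g)=\tfrac12\,\delta_tg\,\delta_th_t-\langle g,h_t\rangle,\qquad h_t=\sum_{j\in\mathcal J:\,n_j\ge t}\frac{\rho_{j,A_t}}{n_j}.$$

The function $h_t$ is centered and depends only on $A_t$. Thus the $Y_t(g)$, taken in decreasing order of $t$, are martingale differences. By Jensen's inequality, it suffices to bound the size of $M$.

**Its variance.** Lemma 1 and Eq. (3) give $\mathbb E\|\rho_{A_t}^s\|^2\le32\sigma_s^2$. By Minkowski's inequality, $\mathbb E\|\rho_{j,A_t}\|^2\le32\Lambda_j^2$. Therefore

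$$V:=\sum_t\mathbb E\|h_t\|^2\le32\sum_{j,j'\in\mathcal J}\frac{\Lambda_j\Lambda_{j'}}{\max(n_j,n_{j'})}\le768\sum_{j\in\mathcal J}\Lambda_j^22^{-j},$$

where the last step is Eq. (3) with $a_j=\Lambda_j2^{-j/2}$.

**Linear classes.** We have $\sum_c(\delta_tf_c)^2\le4Kd$ and $\mathbb E(\delta_th_t)^2=2\mathbb E\|h_t\|^2$. Orthogonality of martingale differences gives $\mathbb E\sum_cM(f_c)^2\le2KdV$.

**Finite classes.** The inequality $e^{a-a^2/2}\le1+a+a^2/2$ holds for all real $a$. As in Bercu and Touati (2008), successive conditioning gives

$$\mathbb E\exp\Big(\lambda M(g)-\frac{\lambda^2}2\sum_t\big(Y_t(g)^2+\mathbb E[Y_t(g)^2\mid A_t]\big)\Big)\le1\qquad(\lambda\in\mathbb R).$$

For every $g\in\mathcal F$, half the sum in the exponent is at most

$$H=b^2\sum_t\big((\delta_th_t)^2+2\|h_t\|^2\big),\qquad\text{and}\qquad\mathbb EH=4b^2V.$$

Sum over $g$ and both signs of $\lambda$, and apply Jensen's inequality. For $\lambda>0$,

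$$\lambda\,\mathbb E\max_g|M(g)|\le\log(2|\mathcal F|)+4\lambda^2b^2V.$$

Since $\log(2|\mathcal F|)\le2d$, optimizing $\lambda$ shows that $M$ has size $32V$. $\square$

**Lemma 4.** *The functional $e(g)=\frac1n\sum_ig(z_i)(y_i-\bar y_i)$ has size $256Q$, where $Q=\sum_{j\in\mathcal J}\Lambda_j^2/T_j$.*

*Proof.* We have $\mathbb E_S[U(S)(\mathbb 1_{z_i\in S}-s/n)]=s(n-s)R_i^s/n^2$, so $\mathbb E[y_i\mid B]=\bar y_i$. Given $B$, the error $e(g)$ is therefore a sum of independent centered versions of $(\Lambda_j/T_j)U(S)Z(g)$, where

$$Z(g)=\frac n{\sigma_s\,s(n-s)}\sum_ig(z_i)\Big(\mathbb 1_{z_i\in S}-\frac sn\Big).$$

Retained sizes satisfy $n-s\ge k_s/2$, so Eq. (3) gives $n/(s(n-s))\le8\sigma_s^2$. Since the $z_i$ are i.i.d., $\mathbb EZ(g)^2\le8\operatorname{Var}_{\mathcal D}(g)$. This proves the linear case.

Now let $|g|\le b$. Apply Hoeffding's (1963) bound for sampling without replacement to the smaller of $S$ and its complement. Using $\min(s,n-s)\le2s(n-s)/n$, we get $\mathbb E[e^{\lambda Z(g)}\mid B]\le e^{8\lambda^2b^2}$.

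By symmetrization and $|U|\le1$, the centered version of $U(S)Z(g)$ has conditional moment generating function at most $\mathbb E[\cosh(2\lambda Z(g))\mid B]\le e^{32\lambda^2b^2}$. Hence $\mathbb Ee^{\lambda e(g)}\le e^{32\lambda^2b^2Q}$. The last step of Lemma 3 now gives $\mathbb E\max_g|e(g)|\le16b\sqrt{dQ}$. $\square$

**Proof of Theorem 1.** Let

$$e(g)=\frac1n\sum_ig(z_i)y_i-\operatorname{Cov}_{\mathcal D}(g,\psi_B).$$

This is the sum of the functionals in Lemmas 3 and 4 and of $-\sum_{j\notin\mathcal J}\langle g,\rho_{j,B}\rangle$. By Lemma 2, Bessel's inequality and Cauchy–Schwarz, the last functional has size $\frac{136}d\sum_{j\notin\mathcal J}\Lambda_j^2$.

On $\mathcal J$ we have $2^{-j}\le1/T_j$ and $d/T_j\le1$. Off $\mathcal J$, either $\Lambda_j=0$ or $\min(1,d/T_j)\ge1/4$. Thus $e$ has size $C\,\Gamma^2(d,T)/d$.

For a linear class, $\mathcal E(\hat g)=\sum_ce(f_c)^2$. For a finite class, the objective in Step 3 differs from the true risk by $-2e(g)$ plus a constant, so $\mathcal E(\hat g)\le4\max_g|e(g)|$. $\square$

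**Proof of Proposition 1.** Grouping the Shapley formula by size gives $\phi_i-\bar\phi=\frac1n\sum_{s=1}^{n-1}R_i^s$. With $\mathcal J=\{2,\dots,J\}$, this equals $\frac{n+1}n\bar y_i+\frac1nR_i^{n-1}$.

Here $\Lambda_j^2\le C2^j/n^2$ for all $j$. By Lemmas 2 and 3, the labels $\bar y_i$ give mean squared coefficient error at most $CKd\log(n)/n^2$. The true coefficient vector has norm at most $2$, so the factor $\frac{n+1}n$ preserves this order. The remaining term changes the coefficients by at most $2\sqrt{Kd}/n$ in norm. $\square$

**Proof of Proposition 2.** With $X$ as in Section 2, let $U(S)=\sin(X(S)/\sqrt m)$ if $|S|=m-1$, and $U(S)=0$ otherwise. Then $\psi_B$ is constant outside $B$, so the excess risk is $\theta_1^2$.

Inside $B$, the value $\psi_B(z_i)=-\mathbb E_{|S|=m-1}[U(S)\mathbb 1_{z_i\notin S}]$ depends on $i$ only through $x(z_i)$. An exact fit therefore exists. On the event $x(z_1)=1$, $x(z_2)=-1$, which has probability $1/4$,

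$$\theta_1=\frac{(m-1)(n-m+1)}{n(n-1)}\,\sin\frac1{\sqrt m}\;\mathbb E_{S\subseteq B\setminus\{z_1,z_2\},\,|S|=m-2}\cos\frac{X(S)}{\sqrt m}.$$

Given this event, the cosine has mean at least $1/2$, because $\cos a\ge1-a^2/2$. Hence $\mathbb E\theta_1^2\ge c_0m/n^2$. The bound for PULS is Theorem 1 with $d=K=1$ and $\Lambda_J^2=1/m$. $\square$

## B PROOFS FOR THE LOWER BOUNDS

Let $z=(x,u)$ be uniform on $\{\pm1\}\times[0,1)$, and let $q$ be the largest power of two not exceeding $d$. Split $[0,1)$ into $q$ equal intervals, called *cells*, and set $f_c(z)=\sqrt q\,x\,\mathbb 1_{u\in\text{cell }c}$. The linear class is their span. The finite class is

$$\Big\{bq^{-1/2}\sum_c\tau_cf_c:\ \tau\in\{\pm1\}^q\Big\}.$$

We draw $U$ at random, independently of $B$. Let $\theta_c=\langle f_c,\psi_B\rangle$. Let $\mathcal O$ contain $B$, the learner's random seed and all answers it receives, and put $\mu=\mathbb E[\theta\mid\mathcal O]$. Define

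$$\Delta=q^{-1/2}\sum_c\big(\mathbb E|\theta_c|-\mathbb E|\mu_c|\big)\ge0.$$

On the linear class, every learner satisfies

$$\mathbb E\,\mathcal E\ge\mathbb E\|\theta-\mu\|_2^2\ge q^{-1}\big(\mathbb E\|\theta-\mu\|_1\big)^2\ge\Delta^2.$$

On the finite class, a learner returning the signs $\hat\tau$ has

$$\mathbb E\,\mathcal E=2bq^{-1/2}\sum_c\mathbb E\big(|\theta_c|-\hat\tau_c\mu_c\big)\ge2b\Delta.$$

Some fixed utility is at least as hard as the average. It therefore suffices to obtain $\Delta\ge c_0\Gamma(d,T)$. We use the Khintchine inequality $\mathbb E|\sum_ia_i\epsilon_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs (Szarek 1976). Utilities are zero on sizes outside $[n+1]$.

The first construction hides signs at counts that no subset of $B$ can reach, but that one additional point reaches.

**Lemma 5.** *There is a random utility with $\Delta\ge c_0\Gamma_\infty$, even if $\mathcal O$ contains $U(S)$ for every $S\subseteq B$.*

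*Proof.* For each $j$, split $[0,1)$ into $N_j=256\cdot2^j$ equal intervals, called *parts*. For a part $a$, let $\mathbf n_a(S)\in\mathbb Z_{\ge0}^2$ count the points of $S$ in it with $x=1$ and with $x=-1$. Draw independent uniform signs $\xi_{j,a}(\mathbf n)$ for $\mathbf n\ne\mathbf 0$, and set $\xi_{j,a}(\mathbf 0)=0$. For $|S|=s\in I_j$, define

$$U(S)=\sin\Big(\alpha_s\sum_a\xi_{j,a}(\mathbf n_a(S))\Big),\qquad\alpha_s=\sigma_s/16.$$

Let $\mathbf e_+,\mathbf e_-$ be the unit vectors of $\mathbb Z^2$. Call the signs $\xi_{j,a}(\mathbf n_a(B)+\mathbf e_\pm)$ *hidden*, and add all other signs to $\mathcal O$. This reveals the utility of every subset of $B$. Given $\mathcal O$, the hidden signs remain independent and uniform.

**The coefficients.** Fix $S\subseteq B$ of size $s-1$, with $s\in I_j$. Write

$$G_a=\sum_{a'\ne a}\xi_{j,a'}(\mathbf n_{a'}(S)),\qquad D_a=\xi_{j,a}(\mathbf n_a(S)+\mathbf e_+)-\xi_{j,a}(\mathbf n_a(S)+\mathbf e_-).$$

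For almost every $u$ in part $a$,

$$U(S\cup(1,u))-U(S\cup(-1,u))=\sin(\alpha_s)\cos(\alpha_sG_a)D_a.$$

Let $M_j=\max(N_j,q)$. A cell meets $\nu_j=M_j/q$ parts, each in length $1/M_j$. With $w_j=\sqrt q/(2M_j)$, it follows that

$$\theta_c=\sum_jw_j\sum_{s\in I_j}\omega_s\sin(\alpha_s)\,\mathbb E_S\sum_{a\text{ meets }c}\cos(\alpha_sG_a)D_a.\tag{4}$$

No $G_a$ involves a hidden sign. If $B\setminus S$ misses part $a$, both signs in $D_a$ are hidden. Otherwise neither is. For a fixed set of indices defining $S$, we have $|B\setminus S|=k_s-1<2^{j+2}$. So $B\setminus S$ hits a given part with probability at most $1/64$. Set

$$\gamma^2=\sum_j\nu_j\Big(\frac{w_j\Lambda_j}{16}\Big)^2=\sum_j\frac{\Lambda_j^2}{1024M_j}.$$

**The revealed terms.** The posterior mean $\mu_c$ consists of the terms of Eq. (4) in which $B\setminus S$ hits $a$. Given $B$ and $S$, the $D_a$ are independent and centered, have variance $2$, and are independent of all the $G_a$. For fixed indices of $S$, the inner sum over hit parts thus has second moment at most $\nu_j/32$.

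Apply Minkowski's inequality within each block. Different blocks are independent and centered given $B$. We obtain $\mathbb E\mu_c^2\le\gamma^2/32$, and so $\mathbb E|\mu_c|\le\gamma/5$.

**The hidden terms.** The two hidden signs of a part $a$ meeting $c$ have coefficients $\pm\beta_{j,a}$, where

$$\beta_{j,a}=w_j\sum_{s\in I_j}\omega_s\sin(\alpha_s)\,\mathbb E_S\big[\mathbb 1_{B\setminus S\text{ misses }a}\cos(\alpha_sG_a)\big].$$

Given $B$, the sum $G_a$ contains at most $\min(s,N_j)$ signs, and $\alpha_s^2\min(s,N_j)\le1$. The cosine therefore has conditional mean at least $1/2$. Since $\sin\alpha_s\ge0.9\alpha_s$, we get $\mathbb E\beta_{j,a}\ge\frac25w_j\Lambda_j/16$.

Given $\mathcal O$, the variable $\theta_c-\mu_c$ is symmetric. The Khintchine and Jensen inequalities give

$$\mathbb E|\theta_c|\ge\mathbb E|\theta_c-\mu_c|\ge\mathbb E\Big(\sum_{j,a}\beta_{j,a}^2\Big)^{1/2}\ge\frac{2\gamma}5.$$

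Hence $\Delta\ge\sqrt q\,\gamma/5$. Finally, $q/M_j=\min(1,q/N_j)\ge\min(1,d2^{-j})/512$. $\square$

To account for the budget, let $\lambda>0$ solve

$$\Phi:=\sum_j\min(\Lambda_j^2,\lambda\Lambda_j)=\frac{T\lambda^2}d.$$

A solution exists because the sum divided by $\lambda^2$ decreases continuously from $\infty$ to $0$. Take $T_j=\min(2^j,\lfloor d\Lambda_j/\lambda\rfloor)$ when $\Lambda_j\ge\lambda$, and $T_j=0$ otherwise. Then $\sum_jT_j\le d\Phi/\lambda^2=T$. Substituting in Eq. (2), and using $\Phi\le\lambda\sum_j\Lambda_j$, gives

$$\Gamma^2(d,T)\le\Gamma_\infty^2+2\Phi,\qquad\Phi\le\frac dT\Big(\sum_j\Lambda_j\Big)^2.\tag{5}$$

The second construction buries a weak signal in noise. Its information step is standard; compare Russo and Zou (2016).

**Lemma 6.** *There is a random utility with $\Delta\ge c_0\sqrt\Phi$ for every learner making at most $T$ evaluations.*

*Proof.* Draw independent uniform $\tau_j\in\{\pm1\}^q$. Let $X_j(S)=\sum_{(x,u)\in S}x\,\tau_{j,c(u)}$, where $c(u)$ is the cell of $u$. Put

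$$\eta_j^2=\tfrac1{400}\min(1,\lambda/\Lambda_j),\qquad P^2=\sum_j\eta_j^2\Lambda_j^2=\Phi/400,\qquad\alpha_s=\sigma_s/8.$$

Refine the cells into $N$ equal intervals. The *type* of a point is its sign together with its interval. Independently for each multiset of types of size $s\in I_j$, draw a utility value in $\{\pm1\}$ with mean $\eta_j\sin(\alpha_sX_j(S))$.

**Removing the noise from the target.** Let $\bar\theta$ be the coefficient vector obtained from these means, and let $\bar\mu=\mathbb E[\bar\theta\mid\mathcal O]$. For fixed $S$, the noise in $U(S\cup z)$ is independent across the $2N$ types of $z$. Minkowski's inequality gives $\mathbb E\|\theta-\bar\theta\|_2^2\le q/(2N)$. Replacing $(\theta,\mu)$ by $(\bar\theta,\bar\mu)$ thus changes $\Delta$ by at most $\sqrt{2q/N}$. Choose $N$ so that this is below $P/200$.

**The signal.** The addition formula for the sine gives

$$\bar\theta=q^{-1/2}\sum_j\eta_j\kappa_j\tau_j,\qquad\kappa_j=\sum_{s\in I_j}\omega_s\sin(\alpha_s)\,\mathbb E_{S\subseteq B,|S|=s-1}\cos(\alpha_sX_j(S)).$$

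Each $\kappa_j$ is even in $\tau_j$, and $|\kappa_j|\le\Lambda_j/8$. We claim that $\mathbb E|\kappa_j|\ge\Lambda_j/30$. Note that $\sin\alpha_s\ge\sigma_s/9$.

For $j=J$, every cosine has mean at least $1-1/128$, which proves the claim. For $j<J$, the number $\alpha=\alpha_s$ is constant on the block, and

$$\mathbb E|\cos(\alpha X_j(B))|\ge\tfrac12\big(1+\cos^n(2\alpha)\big)\ge\tfrac12.$$

Replacing $X_j(B)$ by $X_j(S)$ changes the cosine by at most $\alpha\sqrt{k_s-1}\le\sqrt2/8$ in mean absolute value. The claim follows from $\frac19(\frac12-\frac{\sqrt2}8)>\frac1{30}$.

Multiplying each $\tau_j$ by an independent sign preserves the joint law and each $\kappa_j$. The Khintchine and Jensen inequalities therefore give

$$q^{-1/2}\sum_c\mathbb E|\bar\theta_c|\ge\frac P{30\sqrt2}\ge\frac P{43}.\tag{6}$$

**What the learner recovers.** Let $t_j$ be its expected number of evaluations with size in $I_j$. Condition on $B$, the seed and the other $\tau_{j'}$. These are independent of $\tau_j$, so conditioning can only increase its mutual information with the answers.

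An answer outside block $j$, or to a repeated multiset, then carries no further information about $\tau_j$. Any other answer has Kullback–Leibler divergence at most $\eta_j^2$ from a uniform sign. The chain rule gives $I(\tau_j;\mathcal O)\le\eta_j^2t_j$.

Given $B$, for any unit vector $v$, the variable $\langle v,\kappa_j\tau_j\rangle$ is symmetric and bounded in absolute value by $\frac{\Lambda_j}8|\langle v,\tau_j\rangle|$. It is therefore sub-Gaussian with variance proxy $\Lambda_j^2/64$. By the Donsker–Varadhan inequality, the square of its posterior mean is at most $\Lambda_j^2/32$ times the divergence of the posterior from the prior. Maximizing over $v$ and taking expectations yields

$$\mathbb E\big\|\mathbb E[\kappa_j\tau_j\mid\mathcal O]\big\|_2^2\le\Lambda_j^2\eta_j^2t_j/32.$$

The likelihood factorizes over blocks, so the vectors $\kappa_j\tau_j$ are independent given $\mathcal O$. They are also independent and centered given $B$. Their posterior means are consequently orthogonal in expectation. Using $\eta_j^2\Lambda_j\le\lambda/400$ and $q\ge d/2$,

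$$\mathbb E\|\bar\mu\|_2^2\le\sum_j\frac{\eta_j^4\Lambda_j^2t_j}{32q}\le\frac{\lambda^2T}{400^2\cdot16d}=\Big(\frac P{80}\Big)^2.$$

Together with Eq. (6), this gives $\Delta\ge P(\frac1{43}-\frac1{80}-\frac1{200})\ge P/200$. $\square$

**Proof of Theorem 2.** By Eq. (5), one of $\Gamma_\infty^2$ and $\Phi$ is at least $\Gamma^2(d,T)/3$. Apply Lemma 5 or Lemma 6 accordingly. $\square$

## C ASYMPTOTIC ANALYSIS

**Proof of Corollary 2.** For $d\le T$, Eq. (2) is at least $\Gamma_\infty^2$ and at least $\frac dT\max_j\Lambda_j^2$. If $\sum_j\Lambda_j\asymp\max_j\Lambda_j$, Eq. (5) therefore gives

$$\Gamma^2(d,T)\asymp\Gamma_\infty^2+\Lambda^2d/T.\tag{7}$$

Weights supported on $s\le n/2$ occupy only $I_J$, which gives the first row.

For the Banzhaf value, all but exponentially small weight lies on $n/4\le s\le3n/4$. These sizes occupy a bounded number of blocks, on which $2^j\asymp n$ and $\sigma_s\asymp n^{-1/2}$. Thus $\Lambda^2\asymp1/n$ and $\Gamma_\infty^2\asymp d/n^2$, and Eq. (7) applies.

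For $\mathrm{Beta}(\alpha,\beta)$, the usual estimate for ratios of Gamma functions gives $\omega_s\asymp s^{\beta-1}k_s^{\alpha-1}n^{1-\alpha-\beta}$. Since $\beta>1/2$, it follows that $n\Lambda_j^2\asymp(2^j/n)^{2\alpha-1}$ for every $j\le J$. Hence

$$n\,\Gamma_\infty^2\asymp\sum_{j\le J}(2^j/n)^{2\alpha-1}\min(1,d2^{-j}).$$

This sum has order $d/n$ for $\alpha>1$, order $(d/n)\log(n/d)$ for $\alpha=1$, and order $(d/n)^{2\alpha-1}$ for $1/2<\alpha<1$. In all three cases $\Lambda_j$ grows geometrically, so $\Lambda^2\asymp1/n$ and Eq. (7) applies. The Shapley value is $\mathrm{Beta}(1,1)$.

Finally, $\Lambda_0^2\le\Gamma^2(d,T)\le\Lambda^2$ always holds. Both ends have order $n^{-2\alpha}$ when $\alpha<1/2$, and both equal $1$ for leave-one-out. $\square$
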